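# SAM sticks the landing: the radius as a damping parameter at the edge of stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Un-normalized sharpness aware minimization (SAM) with learning rate $\eta$ and radius $\rho$ has an edge of stability $\lambda_c$, given by $\eta\lambda_c(1+\rho\lambda_c)=2$. Gradient descent with learning rate $2/\lambda_c$ has the same edge at half the cost. We ask whether the two methods select the same sharpness, and show that they do not. Starting next to a minimum with one eigenvalue a small distance $\delta$ above the edge, gradient descent ends about $\delta$ below it. SAM with a large radius ends only $O(1/\rho)$ below it, provided an explicit nonlinear coefficient is positive. If the coefficient is negative, an excess of order $1/\rho$ already ejects SAM from the local regime. A single law, uniform in $\rho$, describes all three behaviors. The $O(1/\rho)$ bound extends, with a sharp constant, to any number of unstable eigenvalues and needs no spectral gap. We evaluate the constant for random quadratic regression models. For quadratic models with one output, we prove that SAM lands on the edge even from far above it.

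## 1 Introduction

A finite step size limits the curvature of the minima that an optimizer can reach. Gradient descent (GD) leaves minima that are too sharp for its learning rate (Lewkowycz et al., 2020). It often spends much of training near the threshold, known as the *edge of stability* (EOS) (Cohen et al., 2021).

SAM (Foret et al., 2021) was designed to control curvature directly. Agarwala and Dauphin (2023) showed that its un-normalized form (Andriushchenko and Flammarion, 2022) has an edge of its own, below that of GD. They proved that interpolating minima above this edge are unstable and that those below it are locally attracting. In their experiments, switching SAM on during training brought the largest eigenvalue quickly to the new edge.

Their formula defines a one-parameter family of optimizers with a common edge, and one member of the family is GD. This raises a question. **Once the edge is fixed, does the radius matter for the final sharpness?** Linear stability cannot decide this, since every member has the same linearly stable minima. It bounds the final eigenvalue from above, but does not say how far below the edge a trajectory stops.

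We compute that distance. The radius turns out to act as a nonlinear damping parameter, and the model determines the sign of the damping.

### 1.1 Related work

The closest result for SAM is due to Dai, Ahn and Sra (2023). For a two-parameter single-neuron loss, they show that un-normalized SAM stops soon after crossing its threshold. GD does the same in that model (Ahn et al., 2023). Zhou et al. (2025) study escape from a minimum after a late switch to SAM. Normalized SAM has a different edge (Long and Bartlett, 2023) and keeps drifting along the minima (Bartlett et al., 2022; Wen et al., 2022).

For GD, Damian et al. (2023) identified the feedback between oscillation and sharpness. The reflection that we find at $\rho=0$ is what their planar model predicts without progressive sharpening. Convergence to just below the edge is known in special models which contain a small parameter (Agarwala et al., 2022; Ahn et al., 2023; Song and Yun, 2023). We take the picture of slow drift along a bifurcation diagram from these works and from Ma et al. (2022). Hofmann (2026) computes the endpoint of a GD burst in a two-factor model.

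Normal forms and convergence theorems for GD near a manifold of minima appear in MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026). Berthier (2026) treats several critical eigenvalues perturbatively. To our knowledge, earlier work neither compares SAM with GD at a common edge nor determines the final sharpness of un-normalized SAM for general models.

### 1.2 Our contributions

For analytic models trained with full batch MSE loss, we show:

- With one unstable eigenvalue, the final sharpness obeys an explicit law for every ratio $\rho/\eta$. The law includes a sharp threshold for ejection (Theorem 1).
- With any number of unstable eigenvalues, SAM lands within $O(1/\rho)$ of the edge, with constants independent of dimension (Theorem 2).

For the quadratic regression model, we then show:

- Gaussian models have positive damping with explicit constants, even when a positive fraction of the spectrum is unstable (Theorem 3).
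- With one output, large-radius SAM lands on the edge from normalized eigenvalues as large as $3\sqrt3-2\approx3.2$ (Theorem 4).

## 2 Optimizers with a common edge

### 2.1 Basic model

Let $f:\mathbb R^P\to\mathbb R^D$ be real analytic, with $P>D$. The residual is $z=f-y_{tr}$ and the loss is $L=\frac12|z|^2$. Write $J$ and $Q$ for the first and second derivatives of $z$, and $Q_w=\sum_\alpha w_\alpha Q_\alpha$. The neural tangent kernel is $K=JJ^\top$, with largest eigenvalue $\lambda(\theta)$. We study
$$\phi_t=\theta_t+\rho\nabla L(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta\nabla L(\phi_t),$$
and call $\phi_t$ the *ascent point*.

We index the optimizers with edge $\lambda_c$ by
$$\varepsilon=\frac1{1+\rho\lambda_c}\in(0,1],\qquad\text{so that}\qquad \frac\rho\eta=\frac{1-\varepsilon}{2\varepsilon^2}.$$
GD is $\varepsilon=1$, and large radius means small $\varepsilon$. Unless stated otherwise, we rescale $z$ so that $\lambda_c=1$. Then $\eta=2\varepsilon$ and $\rho=(1-\varepsilon)/\varepsilon$.

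Let $M=\{z=0\}$. At a point of $M$ where $K$ is invertible, $U=J^\top K^{-1/2}$ is an orthonormal normal frame. The tangent projection is $\Pi=I-UU^\top$. The Hessian is $H=J^\top J$, with pseudoinverse $H^+$. For $w\in\mathbb R^D$, put $v=Uw$ and $g=\nabla^3L[v,v,\cdot]$, and define
$$\Gamma(w)=\Pi\nabla(w^\top Kw)=2\Pi Q_wJ^\top w,\qquad \beta(w)=g^\top H^+g-\tfrac13\nabla^4L[v,v,v,v].$$
For a simple top eigenvector $w$, $\Gamma(w)$ is the gradient of sharpness along $M$. The number $\beta(w)$ is the classical period-doubling coefficient for the loss restricted to the normal space (Kuznetsov, 2004; Chen and Bruna, 2023).

We call $\theta^*\in M$ **$\Lambda$-regular** if $K(\theta^*)\succeq I/\Lambda$ and the derivatives of $z$ of orders 1 to 8 have operator norm at most $\Lambda$ within distance $1/\Lambda$ of $\theta^*$.

We assume throughout that no eigenvalue of $K(\theta^*)$ solves $\eta\lambda(1+\rho\lambda)=1$. This excludes at most $D$ values of $\varepsilon$. It is used only to show that almost no trajectory converges to an unstable minimum.

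### 2.2 Landing theory

#### 2.2.1 One unstable eigenvalue

We begin with the intuition. Near the edge, the ascent point oscillates with $1/\varepsilon$ times the amplitude of the iterate. Let $E$ be its squared amplitude, and let $y=\lambda-1$. To leading order, one step gives
$$\Delta E\approx E\,(ky-2\beta E),\qquad \Delta y\approx-\varepsilon|\Gamma|^2E,\qquad k=4(2-\varepsilon).$$
For GD, the sharpness reaches the edge before the $\beta$ term matters. The oscillation is then at its largest, and it carries the trajectory well past the edge.

For small $\varepsilon$ the drift is slow. If $\beta>0$, the oscillation saturates and then dies down as the edge approaches. The following theorem makes this precise (proof in Appendix B).

**Theorem 1.** *Let $\theta^*$ be $\Lambda$-regular. Suppose $K(\theta^*)$ has top eigenvalue $1+\delta$, with unit eigenvector $w$, and that its other eigenvalues are at most $1-1/\Lambda$. Suppose $|\Gamma(w)|\ge1/\Lambda$ and $|\beta(w)|\ge1/\Lambda$, and set*
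$$\ell=\varepsilon\,\frac{|\Gamma(w)|^2}{2\beta(w)}.$$
*For each $\nu\in(0,1)$ there are $\delta_0,R_0>0$, depending only on $\Lambda$ and $\nu$, such that the following holds for $0<\delta\le\delta_0$, $\varepsilon\in(0,1]$ and almost every $\theta_0$ with $|\theta_0-\theta^*|\le\varepsilon\delta^3$.*

**Landing regime.** *If $\delta/\ell\ge-1+\nu$, then $\theta_t\to\theta_\infty\in M$ and $|1-\lambda(\theta_\infty)-u|\le\nu u$, where $u$ is the positive solution of*
$$(1-u/\ell)\,e^{u/\ell}=(1+\delta/\ell)\,e^{-\delta/\ell}.\tag{1}$$

**Ejection regime.** *If $\delta/\ell\le-1-\nu$, then $|\phi_t-\theta^*|\ge R_0$ for some $t$.*

The theorem contains three behaviors.

- If $\delta\ll|\ell|$, then $u\approx\delta$ and the sharpness is reflected in the edge. This is always the case for GD as $\delta\to0$.
- If $0<\ell\ll\delta$, then $u\approx\ell$. The undershoot is $O(1/\rho)$ and no longer depends on the initial excess.
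- If $\beta<0$, the undershoot increases with the radius, and the landing regime ends at $\delta=|\ell|$.

Ejection means leaving a neighborhood whose size is independent of $\delta$ and $\varepsilon$. We make no claim about the trajectory afterwards.

#### 2.2.2 Many unstable eigenvalues

In a large model, lowering the edge can destabilize many eigenvalues at once, with no gap between them and the rest. There is then no planar reduction. The landing bound nevertheless survives (proof in Appendix C).

**Theorem 2.** *Let $\theta^*$ be $\Lambda$-regular with $\lambda(\theta^*)=1+\delta$. Suppose there are numbers $b\ge1/\Lambda$ and $c$, and a unit vector $n\in\mathbb R^P$, such that at $\theta^*$ every unit $w$ with $|(K-I)w|\le1/\Lambda$ satisfies*
$$\beta(w)\ge b,\qquad|\Gamma(w)|^2\le c,\qquad n\cdot\Gamma(w)\ge1/\Lambda.$$
*For each $\nu>0$ there is $\delta_0=\delta_0(\Lambda,\nu)>0$ with the following property. For $0<\delta\le\delta_0$, $\varepsilon\in(0,1]$ and almost every $\theta_0$ with $|\theta_0-\theta^*|\le\varepsilon\delta^3$, the iterates converge to some $\theta_\infty\in M$, the loss $L(\theta_t)$ never exceeds $\varepsilon^2$, and*
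$$1-(1+\nu)\frac{\varepsilon c}{2b}\le\lambda(\theta_\infty)\le1.$$

The condition on $n$ says that one direction along $M$ flattens all nearly critical modes together. The constant $\delta_0$ does not depend on $D$, $P$ or the number of unstable eigenvalues. Theorem 1 shows that the factor $1/2$ cannot be improved.

## 3 Quadratic regression model

Now let $f(\theta)=G\theta+\frac12Q(\theta,\theta)$, with any constant term absorbed into the targets. On $M$ we have $g=J^\top Q(v,v)+2Q_{Jv}v$ and $\nabla^4L[v,v,v,v]=3|Q(v,v)|^2$. Since $g^\top H^+g=|K^{-1}Jg|^2$,
$$\beta(w)=4|K^{-1}JQ_{Jv}v|^2+4\,(K^{-1}JQ_{Jv}v)\cdot Q(v,v).\tag{2}$$

Both signs occur. For $D=1$, Equation 2 gives $\beta=8(v^\top Qv)^2\ge0$. On the other hand,
$$z=\big(\theta_1(1+\theta_2+\theta_3),\ \tfrac12\theta_2-2\theta_1^2\big)$$
has $\beta=-16$ and $|\Gamma|^2=4$ at the origin, so $\ell=-\varepsilon/8$. Next to a minimum $(0,0,\theta_3)$ with small $\theta_3>0$, GD converges, while large-radius SAM with the same edge is ejected.

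### 3.1 Random models

For Gaussian $Q$, the first term of Equation 2 dominates (proof in Appendix D.1).

**Theorem 3.** *Let $P\to\infty$ with $D/P\to\gamma\in(0,1)$. Let the entries $Q_{\alpha ij}$, $i\le j$, be independent centered Gaussians with variance $1/P$ for $i<j$ and $2/P$ for $i=j$.*

**Unstable outlier.** *Let $\theta^*=0$ and $y_{tr}=0$. Let $G$ be deterministic, with $K=GG^\top$ satisfying the spectral conditions of Theorem 1 uniformly in $P$. With probability tending to one, its other hypotheses hold for a fixed $\Lambda$, and*
$$\ell=(1+o(1))\,\varepsilon\,\frac{P-D}{2\operatorname{tr}K^{-1}}>0.$$

**Unstable bulk.** *Let $G$ have i.i.d. $N(0,1/P)$ entries independent of $Q$. Let $y_{tr}=f(\theta^*)$, where $\theta^*$ is deterministic and $|\theta^*|^2=s>0$ is fixed. Put $\lambda_+=(1+s)(1+\sqrt\gamma)^2$. For each $\nu>0$ there is $\delta_1>0$ such that, for any fixed edge $\lambda_c\in[(1-\delta_1)\lambda_+,\lambda_+)$, Theorem 2 applies after rescaling with probability tending to one, and gives*
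$$0\le1-\frac{\lambda(\theta_\infty)}{\lambda_c}\le(1+\nu)\,\frac{(\gamma^{-1/2}-1)^2}{2(1+\rho\lambda_c)}.$$

In the second case a positive fraction of the eigenvalues starts above the edge.

### 3.2 Far above the edge

So far the excess $\delta$ has been small. With one output we can replace this condition by an explicit range. As $\varepsilon\to0$, the normalized eigenvalue $\eta\lambda(1+\rho\lambda)$ tends to $2\lambda^2$ (proof of the theorem in Appendix D.2).

**Theorem 4.** *Let $D=1$ and $v=J^\top/|J|$. Let $\theta^*\in M$ satisfy $2<2\lambda(\theta^*)^2<3\sqrt3-2$. Suppose the flow $\dot\mu=-\Pi\nabla\lambda(\mu)$ from $\theta^*$ reaches a point $m_c$ with $\lambda(m_c)=1$ in finite time, and that $v^\top Qv\ne0$ on this closed arc.*

*There is $c_0>0$ such that, for small $\varepsilon$ and almost every $\theta_0$ with $|\theta_0-\theta^*|\le c_0\varepsilon$, the iterates stay within $O(\varepsilon)$ of the arc and converge to a minimum $\theta_\infty=m_c+O(\varepsilon)$. As $\varepsilon\to0$,*
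$$1-\lambda(\theta_\infty)=(1+o(1))\,\frac\varepsilon4\left(\frac{|Qv|^2}{(v^\top Qv)^2}-1\right)\bigg|_{m_c}.$$

For example, take the two-layer linear network $z=a\cdot a'-y_{tr}$ with $0<2|y_{tr}|<1$. On $M$ it has $|Qv|=1$ and $v^\top Qv=2y_{tr}/\lambda$. The hypotheses therefore hold at every minimum in the stated range, and the undershoot is asymptotic to $\varepsilon(1-4y_{tr}^2)/(16y_{tr}^2)$.

In this limit the ascent point follows a cubic map, which has period-doubling and chaotic phases (see Chen et al., 2023). The proof does not need to resolve them, because every step moves down the same sharpness gradient.

## 4 Discussion

### 4.1 The edge does not determine the optimizer

The edge fixes which minima are stable, and the ratio $\rho/\eta$ fixes which of them is reached. When $\beta>0$, a large radius turns the stability bound into a two-sided prediction of the final eigenvalue.

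This also reverses the usual comparison. In the setting of Theorem 1 with $\beta>0$, large-radius SAM ends at a *sharper* minimum than GD with the same edge. The extra gradient evaluation gives precise control of the sharpness and a small loss along the way.

### 4.2 Connection to experiments

Our setting idealizes the experiment in which SAM is switched on during training. We ran no new experiments, and $\delta_0$ is not explicit. The main full batch EOS experiments of Agarwala and Dauphin have $\varepsilon\approx0.6$ and $\varepsilon\approx0.4$, and they do not start at a minimum. We do not claim to explain them quantitatively.

Those authors also report stable training above the edge at their larger radii. Theorem 4 gives one way for this to happen over a long period. The eigenvalue stays a fixed distance above the edge for at least order $1/\varepsilon$ steps, while the loss is $O(\varepsilon^2)$.

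## 5 Future work

The most useful extension would add progressive sharpening, which pushes the trajectory back across the edge repeatedly. Minibatch noise is a second open case. It would also be informative to measure the sign of $\beta$ in trained networks, since it decides whether a large radius damps the instability or amplifies it.

## References

- Agarwala, Dauphin (2023). SAM operates far from home: eigenvalue regularization as a dynamical phenomenon. arXiv:2302.08692.
- Agarwala, Pedregosa, Pennington (2022). Second-order regression models exhibit progressive sharpening to the edge of stability. arXiv:2210.04860.
- Ahn, Bubeck, Chewi, Lee, Suarez, Zhang (2023). Learning threshold neurons via the edge of stability. NeurIPS.
- Andriushchenko, Flammarion (2022). Towards understanding sharpness-aware minimization. arXiv:2206.06232.
- Bai, Silverstein (2010). *Spectral Analysis of Large Dimensional Random Matrices*. Springer.
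- Bartlett, Long, Bousquet (2022). The dynamics of sharpness-aware minimization. arXiv:2210.01513.
- Berthier (2026). The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.
- Chen, Balasubramanian, Ghosal, Agrawalla (2023). From stability to chaos: analyzing gradient descent dynamics in quadratic regression. Preprint.
- Chen, Bruna (2023). Beyond the edge of stability via two-step gradient updates. ICML.
- Cohen, Kaur, Li, Kolter, Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- Dai, Ahn, Sra (2023). The crucial role of normalization in sharpness-aware minimization. arXiv:2305.15287.
- Damian, Nichani, Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR.
- Foret, Kleiner, Mobahi, Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. ICLR.
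- Gan (2026). A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551.
- Hofmann (2026). The map behind the flow. arXiv:2607.04993.
- Kuznetsov (2004). *Elements of Applied Bifurcation Theory*. Springer.
- Lee, Simchowitz, Jordan, Recht (2016). Gradient descent only converges to minimizers. COLT.
- Lewkowycz, Bahri, Dyer, Sohl-Dickstein, Gur-Ari (2020). The large learning rate phase of deep learning. arXiv:2003.02218.
- Long, Bartlett (2023). Sharpness-aware minimization and the edge of stability. arXiv:2309.12488.
- Ma, Kunin, Wu, Ying (2022). Beyond the quadratic approximation. arXiv:2204.11326.
- MacDonald, Min, Palma, Tarmoun, Xu, Vidal (2025). Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506.
- MacDonald, Vidal (2026). Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
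- Rudelson, Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.
- Song, Yun (2023). Trajectory alignment. arXiv:2307.04204.
- Wen, Ma, Li (2022). How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
- Zhou, Wang, Mao, Li, Yan (2025). Sharpness-aware minimization efficiently selects flatter minima late in training. ICLR.

## A Rescaled dynamics

In Appendices A–C, the constants $C$, $c_0>0$ and those in $O(\cdot)$ depend only on $\Lambda$, unless subscripted. We write $a\ll a'$ when $a$ is chosen sufficiently small given $a'$ and $\Lambda$. A superscript $+$ on a state variable denotes its next value, and $\Delta$ denotes its increment.

### A.1 A normal form that is uniform in the radius

At $m\in M$, set
$$Y=K-I,\qquad S=\varepsilon I+(1-\varepsilon)K,\qquad A=I-2KS.$$
Then $A^2-I=Y\psi(K)$, where
$$\psi(\lambda)=4\lambda\,(1+(1-\varepsilon)\lambda)\,(\varepsilon+(1-\varepsilon)\lambda).$$
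We have $\psi(1)=k=4(2-\varepsilon)$, and $\psi\ge c_0$ on the spectrum of $K$. We write $\Gamma_m,\beta_m$ for $\Gamma,\beta$ evaluated at $m$. We will use the fact that a chord of $M$ of length $d$ has normal component $O(d^2)$.

**Lemma A.1.** *Near a $\Lambda$-regular point $\theta^*$ there are coordinates $(m,x)\in M\times\mathbb R^D$, defined for $|m-\theta^*|+|x|\le c_0$, in which*
$$\theta=m+\varepsilon\big(Ux+O(|x|^2)\big),\qquad \phi=m+USx+O(|x|^2).$$
*With $E=|x|^2$ and $\xi=Yx$, and uniformly in $\varepsilon\in(0,1]$,*
$$\Delta m=-\varepsilon\Gamma_m(x)+O\big(\varepsilon|\xi||x|+\varepsilon|x|^3\big),\tag{3}$$
$$x^+=Ax+O\big(|\xi||x|+|x|^3\big),\tag{4}$$
$$\Delta E=k\,x^\top Yx-2\beta_m(x)+O\big(|\xi|^2+|\xi|E+\varepsilon E^2+E^{5/2}\big).\tag{5}$$

*Proof.* The derivative of $(m,\sigma)\mapsto(m+U(m)\sigma,\ z(m))$ at $(\theta^*,0)$ has a bounded inverse, because $JU=K^{1/2}$. The inverse function theorem gives a unique local decomposition
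$$\theta=\pi(\theta)+U(\pi(\theta))\,\sigma(\theta),\qquad\pi(\theta)\in M.$$
On $M$, the derivatives of $\pi$ and $\sigma$ are $\Pi$ and $U^\top$. The size of the neighborhood and all derivative bounds depend only on $\Lambda$. For $K^{-1/2}$, this follows from its resolvent integral.

Write $\theta=m+\varepsilon Up$ and $h=Up-2\nabla L(\phi)$, so that $\theta^+=m+\varepsilon h$. The update is exactly
$$\begin{gathered}\phi=m+\varepsilon Up+(1-\varepsilon)\int_0^1\nabla^2L(m+s\varepsilon Up)\,Up\,ds,\\ \frac{\Delta m}\varepsilon=\int_0^1\pi'(m+s\varepsilon h)\,h\,ds,\qquad p^+=\int_0^1\sigma'(m+s\varepsilon h)\,h\,ds.\end{gathered}\tag{6}$$
The right-hand sides have bounded derivatives up to order four in $(m,p,\varepsilon)$, including at $\varepsilon=0$. Hence $\phi=m+USp+O(|p|^2)$ and
$$p^+=Ap+B(p,p)+C_3(p)+O(|p|^4).$$
Here $B$ is symmetric bilinear, $C_3$ is cubic, and both are Lipschitz in $(m,\varepsilon)$.

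Since $I-A=2KS\succeq c_0I$, we may define
$$N=(I-A)^{-1}B,\qquad x=p-N(p,p).$$
We will repeatedly use that $\varphi(K)x=\varphi(1)x+O(|\xi|)$ for Lipschitz $\varphi$.

*Tangent motion.* Put $v=USp$. Since $\Pi J^\top=0$ at $m$, we have $\Pi h=-2\Pi Q_{Jv}v+O(|p|^3)$. Since $\pi(m+\varepsilon UU^\top h)=m$, we have $\Delta m=\varepsilon\Pi h+O(\varepsilon^2|h||\Pi h|)$. Finally, $Jv=x$ and $v=J^\top x$ up to $O(|\xi|+|x|^2)$. This proves (3).

*Normal motion.* One step changes $N$ by $O(|p|^2)$. Using $B=N-AN$,
$$x^+=Ax+N\big((I-A)p,(I+A)p\big)-2N\big(Ap,B(p,p)\big)+C_3(p)+O(|p|^4).$$
Substitute $p=x+N(x,x)+O(|x|^3)$ and $Ax=-x+O(|\xi|)$. Up to $O(|\xi||x|+|x|^4)$, the two $N$ terms become $2N(x,(I+A)N(x,x))$ and $2N(x,(I-A)N(x,x))$. Therefore
$$x^+=Ax+\tilde C_3(x)+O(|\xi||x|+|x|^4),\qquad\tilde C_3(x)=C_3(x)+4N(x,N(x,x)).$$
This proves (4). Squaring gives (5) with $x\cdot\tilde C_3(x)$ in place of $\beta_m(x)$.

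It remains to compute $x\cdot\tilde C_3(x)$. Setting $\varepsilon=0$ changes it by $O(\varepsilon E^2)$. At $\varepsilon=0$, Equation 6 reads $p^+=p-2U^\top\nabla L(m+UKp)$, so
$$N(p,p')=-\tfrac12K^{-2}U^\top\nabla^3L[UKp,UKp',\cdot].$$
Now put $v=Ux$ and $g=\nabla^3L[v,v,\cdot]$. Up to $O(|\xi||x|^3)$,
$$x\cdot C_3(x)=-\tfrac13\nabla^4L[v,v,v,v],\qquad 4x\cdot N(x,N(x,x))=g^\top UK^{-1}U^\top g.$$
Since $H^+=UK^{-1}U^\top$, the sum is $\beta_m(x)$. ∎

### A.2 Unstable minima are almost never reached

The next argument is standard; compare Lee et al. (2016).

**Lemma A.2.** *The initial points whose trajectories converge to some $m\in M$ with $\lambda(m)>1$ form a null set.*

*Proof.* Let $F$ be the SAM map. On $M$, its derivative is the symmetric matrix $I-\eta H(I+\rho H)$. By our standing assumption, this is invertible at $\theta^*$. By analyticity it is invertible almost everywhere in $\mathbb R^P$, so preimages of null sets are null.

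Fix $m$ with $\lambda(m)>1$. Split $\mathbb R^P$ into the expanding eigenspace of $F'(m)$ and its orthogonal complement. On a small ball around $m$, the map $F-F'(m)$ has a small Lipschitz constant. Suppose the difference of two points in the ball has an expanding component at least as large as its other component. Then $F$ preserves this property and multiplies the size of that component by at least a fixed factor greater than one.

The set of points that stay in the ball forever therefore meets each translate of the expanding space at most once. It is null by Fubini's theorem. Countably many such open balls cover the unstable minima, and taking all preimages finishes the proof. ∎

## B Proof of Theorem 1

Choose $\delta_0\ll R\ll\tau\ll\nu$, and work in the box $|m-\theta^*|\le R$, $|x|\le R$. Let $y=\lambda(m)-1=O(R)$. Write $x=a\,w(m)+x_\perp$, where $w(m)$ is the smooth top unit eigenvector and $x_\perp\perp w(m)$. Let $c$ and $\beta$ be the values of $|\Gamma(w)|^2$ and $\beta(w)$ at $\theta^*$.

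### B.1 Alignment with the top eigenvector

We have $|\xi|\le|y||a|+C|x_\perp|$, and $A$ has norm at most $1-c_0$ on $w^\perp$. One step changes $w(m)$ by $O(E)$. So (4) gives
$$|x_\perp^+|\le(1-c_0+CR)|x_\perp|+CRa^2.$$
Call a state *aligned* if $a\ne0$ and $|x_\perp|\le\tau a^2$. For an aligned state $|a^+|=|a|(1+O(R))$, so the next state is also aligned.

For any other state $a^2\le|x_\perp|/\tau$, so $|x_\perp^+|\le(1-c_0/2)|x_\perp|$. Up to the first aligned time, it follows that
$$E_t\le C\tau^{-1}\delta^3(1-c_0/2)^t,\qquad|m_t-\theta^*|\le C\delta^3/\tau.$$
A trajectory that never aligns thus converges to a minimum with $\lambda>1$, and Lemma A.2 lets us discard it. We restart time at an aligned state, which satisfies
$$|m_0-\theta^*|\le\tau\delta,\qquad E_0\le\delta_0,\qquad\varepsilon E_0\le\tau\delta^2.\tag{7}$$
The rest of the proof uses only alignment and (7). Note that $y_0=\delta(1+O(\tau))$.

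### B.2 Amplitude as a function of sharpness

For aligned states, $|\xi|\le C(|y||x|+\tau E)$. Equations 3 and 5 become
$$\Delta y=-\varepsilon cE\,(1+O(\tau)),\qquad\Delta E=E\big[(k+O(\tau))\,y-(2\beta+O(\tau)+O(\varepsilon))E\big].$$
Thus $y$ strictly decreases, $|\Delta m|\le C|\Delta y|$, and $E$ stays positive. If the trajectory stays in the box, then $\sum E_t<\infty$ and it converges to a point of $M$.

Interpolate $E$ linearly as a function of $y$. Within a step, $y_t=y+O(\varepsilon E)$ and $E_t=E(1+O(\tau))$. Therefore
$$\frac{dE}{dy}=-\frac k{\varepsilon c}(1+\alpha_1)\,y+\Big(\frac{1+\alpha_2}\ell+\alpha_3\Big)E$$
for some functions $\alpha_1,\alpha_2=O(\tau)$ and $\alpha_3=O(1)$ of $y$. Extend them by zero outside the visited range. For $|y|\le CR$, the integrating factor is
$$\omega(y)=\exp\Big(-\int_0^y\Big(\frac{1+\alpha_2}\ell+\alpha_3\Big)ds\Big)=(1+O(\tau))\,e^{-(1+O(\tau))y/\ell}.$$
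Up to and including the first exit from the box,
$$\frac{\varepsilon c}kE(y)\,\omega(y)=\mathcal I(y):=\frac{\varepsilon c}kE_0\,\omega(y_0)+\int_y^{y_0}(1+\alpha_1)\,s\,\omega(s)\,ds.\tag{8}$$
So the trajectory cannot pass a point where $\mathcal I<0$. If it stays in the box, it converges to a zero of $\mathcal I$. Clearly $\mathcal I>0$ on $[0,y_0]$.

### B.3 Locating the zero

Put $\Phi(y)=\int_0^ys\,e^{-s/\ell}ds$. Equation 1 says that $\Phi(-u)=\Phi(\delta)$.

*Case $\ell>0$.* The function $\Phi$ increases with $|y|$ on each half-line, and $\Phi(y)/y^2$ is decreasing on $\mathbb R$. Also $\int_0^ys\,e^{-\kappa s/\ell}ds=\kappa^{-2}\Phi(\kappa y)$ for $\kappa>0$.

For $s\ge y$ we have $\omega(s)/\omega(y)\le2e^{-(s-y)/(2\ell)}$. By (7), the first term of $\mathcal I$ is therefore $O(\tau)\int_0^{y_0}s\,\omega\,ds$. Together these facts give, for $s>0$,
$$\mathcal I(-s)=(1+O(\tau))\,\Phi(\delta)-\Phi\big(-(1+O(\tau))s\big).$$
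Since $\Phi(-\kappa s)\ge\kappa^2\Phi(-s)$ for $\kappa\ge1$, this is positive for $s<(1-C\tau)u$ and negative for $s>(1+C\tau)u$.

We have $u\le\delta$, so $|m-\theta^*|\le C\delta$ throughout. By (8), $E\le2E_0+C\delta\ell/\varepsilon\le C\delta_0$. The trajectory therefore stays in the box, and it converges with $-y_\infty=(1+O(\tau))u$.

*Case $\ell<0$ and $\delta\le(1-\nu)|\ell|$.* Here $\Phi(|\ell|)=\Phi(-\infty)=\ell^2$. So $u$ exists, and $\delta\le u\le C_\nu\delta$. On $[-2u,y_0]$ the ratio $y/\ell$ is $O_\nu(1)$. Hence for $0<s\le2u$,
$$\mathcal I(-s)=(1+O_\nu(\tau))\,\Phi(\delta)-(1+O_\nu(\tau))\,\Phi(-s).$$
On this range, $d\log\Phi(-s)/d\log s$ is bounded below by a positive constant depending on $\nu$. The same sign argument then applies with $C_\nu\tau$ in place of $C\tau$. Equation 8 gives $E\le C_\nu(E_0+\delta^2/\varepsilon)\le C_\nu\delta_0$, because $\delta\le|\ell|\le C\varepsilon$. We conclude as before.

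*Case $\ell<0$ and $\delta\ge(1+\nu)|\ell|$.* For every $y<0$ in the box,
$$\frac{\mathcal I(y)}{\ell^2}\ge(1-C\tau)\int_0^{1+\nu/2}s\,e^s\,ds-(1+C\tau)\int_0^\infty s\,e^{-s}\,ds>0.$$
So $\mathcal I$ has no zero, and the trajectory leaves the box. At the first exit, $R\le|m-\theta^*|+|x|\le CR$ and
$$\phi-\theta^*=(m-\theta^*)+USx+O(R^2).$$
The first term is tangent up to $O(R^2)$, and the second is normal. Hence $|\phi-\theta^*|\ge R/C=:R_0$. ∎

## C Proof of Theorem 2

We may take $c$ to be the supremum of $|\Gamma(w)|^2$ over the vectors in the hypothesis. Then $b,c\in[1/C,C]$. Choose $\delta_0\ll R\ll1/\kappa\ll\tau\ll\nu$, and work in the box $|m-\theta^*|\le R$, $|x|\le R^{1/3}$. Set
$$y=\lambda(m)-1,\qquad q=x^\top Yx,\qquad d=x^\top|Y|x,\qquad V=E+\kappa|\xi|^2,$$
where $|Y|$ is the matrix absolute value. The weight $\kappa$ will do the work usually done by a spectral gap.

The hypotheses extend to all $x$ in the following form:
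$$\begin{aligned}\beta_m(x)&\ge(b-CR)E^2-C|\xi||x|^3,\\ |\Gamma_m(x)|&\le(\sqrt c+CR)E+C|\xi||x|,\\ n\cdot\Gamma_m(x)&\ge(\Lambda^{-1}-CR)E-C|\xi||x|.\end{aligned}\tag{9}$$
If $|Y(\theta^*)x|\le|x|/\Lambda$, these follow from Lipschitz dependence on $m$. Otherwise $|\xi|\ge|x|/(2\Lambda)$, and they hold for large $C$.

### C.1 Energy inequality

By (3) and (4), $\xi^+=A\xi+O(|\xi||x|+|x|^3)$. We have $|A\xi|^2-|\xi|^2=x^\top Y^3\psi(K)x$, and the positive eigenvalues of $Y$ are $O(R)$. Hence
$$\Delta|\xi|^2\le-c_0\,x^\top|Y|^3x+CR^{1/3}(|\xi|^2+E^2).$$
Combine this with (5) and (9), and apply Young's inequality to $|\xi|E$. With $b'=2b-\tau-C\varepsilon$, we get
$$\Delta V\le kq-c_0\kappa\,x^\top|Y|^3x-b'E^2+C\tau^{-1}|\xi|^2.$$
The AM–GM inequality, applied to each eigenvalue of $Y$, gives
$$\tau d+c_0\kappa\,x^\top|Y|^3x\ge2\sqrt{c_0\kappa\tau}\,|\xi|^2.$$
For large $\kappa$, it follows that
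$$\Delta V\le kq+\tau d-b'E^2-2|\xi|^2.\tag{10}$$

The function $s\mapsto ks+\tau|s|$ is increasing, so $kq+\tau d\le(ky+\tau|y|)E$. Replacing $E$ by $V$ on the right of (10) then costs at most $C\kappa^2R^{2/3}|\xi|^2\le|\xi|^2$. Thus
$$\Delta V\le V\,(ky+\tau|y|-b'V).\tag{11}$$

### C.2 Confinement and convergence

As in the analysis of subgradient methods, we measure the distance to a flatter reference point. Put
$$\bar m=\theta^*-\frac R4n,\qquad W=\frac12|m-\bar m|^2+\frac{\varepsilon V}{k-\tau}.$$
We show by induction that $W\le R^2/18$ and $V\le R^{2/3}$. Both bounds hold initially. They imply that the state is in the box and that $\varepsilon V\le CR^2$.

Expanding $x^\top Kx$ between $m$ and $\theta^*$ gives $\Gamma_m(x)\cdot(m-\theta^*)\ge q-\delta E-CR^2E$. With (3) and (9), this yields
$$\varepsilon^{-1}\Delta\tfrac12|m-\bar m|^2\le-q-\frac{RE}{4\Lambda}+(\delta+CR^{4/3})E+CR|\xi||x|.$$
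We also have $d\le2\max(y,0)E-q$ and $-b'E^2\le C\varepsilon E^2\le CR^2E$. So (10) gives
$$\Delta V\le(k-\tau)q+C(\tau R+R^2)E-2|\xi|^2.$$
The $q$ terms cancel in $\Delta W$. The term $CR|\xi||x|$ is absorbed by the negative $|\xi|^2$ term at a cost of $CR^2E$. Hence
$$\Delta W\le-\frac{\varepsilon RE}{8\Lambda}.$$

It remains to bound $V^+$. If $\varepsilon\ge\tau$, the bound on $W^+$ gives $V^+\le CR^2/\tau\le R^{2/3}$. If $\varepsilon<\tau$, then $b'\ge b$, and (11) gives $\Delta V\le V(CR-bV)$. Hence $V^+\le\max(V,C'R)\le R^{2/3}$. This closes the induction.

It follows that $\sum E_t<\infty$, so by (3) the iterates converge to a point of $M$. Also $L(\theta_t)\le C\varepsilon^2E_t\le\varepsilon^2$. Lemma A.2 gives $\lambda(\theta_\infty)\le1$ for almost every $\theta_0$.

### C.3 The undershoot

If $\varepsilon\ge\tau$, then $|y|\le CR\le\varepsilon c/(2b)$ and we are done. Suppose $\varepsilon<\tau$, so that $b'=2b(1+O(\tau))$.

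Testing $K(m^+)$ on a top eigenvector of $K(m)$ and using (9) gives
$$-\Delta y\le(\sqrt c+CR)|\Delta m|+C|\Delta m|^2.$$
Since $|\xi||x|\le V/(2\sqrt\kappa)$, Equations 3 and 9 give $|\Delta m|\le\varepsilon(\sqrt c+\tau)V$. Therefore $-\Delta y\le\varepsilon c'V$ for a constant $c'=c(1+O(\tau))$. Define
$$\ell'=\frac{k+\tau}{k-\tau}\cdot\frac{\varepsilon c'}{b'},\qquad Z=b'V-(k+\tau)(y+\ell').$$

Initially $Z<0$, because $V_0\le C\kappa\delta^6$ and $y_0\ge\delta/2$. Whenever $Z\le0$ we have $y\ge-\ell'$, and so $ky+\tau|y|\le(k+\tau)y+2\tau\ell'$. By (11),
$$\Delta Z\le b'V\big[(k+\tau)y+2\tau\ell'-b'V\big]+(k+\tau)\varepsilon c'V=-b'VZ.$$
Thus $Z^+\le(1-b'V)Z\le0$. We conclude that
$$y_t\ge-\ell'\ge-(1+\nu)\frac{\varepsilon c}{2b}$$
for all $t$. ∎

## D Quadratic regression model

### D.1 Proof of Theorem 3

We use three standard facts.

1. If a $D\times P$ matrix has i.i.d. $N(0,1/P)$ entries, the spectral distribution of its $D\times D$ Gram matrix tends to the Marchenko–Pastur law. Its extreme eigenvalues tend to $(1\pm\sqrt\gamma)^2$ (Bai and Silverstein, 2010). Under this law, $x^{-1}$, $x^{-2}$ and $((1+\sqrt\gamma)^2-x)^{-1}$ have means $(1-\gamma)^{-1}$, $(1-\gamma)^{-3}$ and $(\sqrt\gamma+\gamma)^{-1}$.
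2. Take a centered Gaussian vector of dimension $O(P)$ with covariance of norm $O(1/P)$. A quadratic polynomial in it, with coefficient matrix and vector of bounded norm, deviates from its mean by $t\le1$ with probability at most $Ce^{-c_0t^2P}$ (Rudelson and Vershynin, 2013).
3. The trilinear operator norm of $Q$ is $O(1)$ with probability tending to one, by a net argument on the three unit spheres.

Facts 1 and 3 give regularity in both cases.

*Unstable outlier.* Let $X=Q_wv$. It is centered, and its covariance is $I/P$ plus a rank-one term of norm $O(1/P)$. Its cross-covariance with $Q(v,v)$ also has rank one and norm $O(1/P)$. Equation 2 and Fact 2 give
$$|\Gamma|^2=4\lambda\,\frac{P-D}P+o(1),\qquad\beta=4\lambda\,\frac{\operatorname{tr}K^{-1}}P+o(1).$$
This proves the first claim.

*Unstable bulk.* Rotate so that $\theta^*=\sqrt s\,e_1$, and write $J=[\,j,\ J_1]$. The entries of $j$ and $J_1$ are independent, with variances $(1+2s)/P$ and $(1+s)/P$. Put $K_1=J_1J_1^\top$, so that $K=K_1+jj^\top$.

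Fix a small $\zeta>0$. Below, $o(1)$ denotes errors that vanish in probability as $P\to\infty$ and then $\zeta\to0$.

We first locate the nearly critical vectors. Let $\mathcal G=((\lambda_++\zeta)I-K_1)^{-1}$. By Facts 1 and 2,
$$\lim_{P\to\infty}j^\top\mathcal Gj\le\frac{1+2s}{1+s}\cdot\frac{\sqrt\gamma}{1+\sqrt\gamma}<1.$$
Hence $K_1\preceq K\prec(\lambda_++\zeta)I$ with probability tending to one, and so $\lambda(\theta^*)\to\lambda_+$.

Suppose a unit vector $w$ satisfies $|(K-\lambda_+I)w|\le\zeta$. Then $\mathcal G^{-1}w=(j\cdot w)j+O(\zeta)$. Apply $j^\top\mathcal G$ and use $|\mathcal Gj|^2\le2/\zeta$ to get $|j\cdot w|=O(\sqrt\zeta)$. It follows that $w$ is within $O(\zeta^{1/4})$ of the span $\mathcal W$ of the eigenvectors of $K_1$ with eigenvalue above $\lambda_+-\zeta^{1/4}$. This space has dimension $o(1)P$.

Up to $o(1)$ errors in $\Gamma$ and in Equation 2, we may therefore take $w$ to be a unit vector in $\mathcal W$, and replace
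$$v\ \text{ by }\ (0,J_1^\top w)/\sqrt{\lambda_+},\qquad Jv\ \text{ by }\ \sqrt{\lambda_+}\,w,\qquad J^\top w\ \text{ by }\ \sqrt{\lambda_+}\,v.$$

Now condition on $J$. The entries $Q_{\alpha il}$ with $i,l\ge2$ keep their law. For $i\ge2$, the entry $Q_{\alpha1i}$ has mean $\sqrt s\,J_{\alpha i}/(1+s)$ and variance at most $1/P$.

So $X=Q_wv$ is Gaussian with mean $(a+o(1))e_1$, where $a=\sqrt{s\lambda_+}/(1+s)$. Its covariance is $I/P$ up to a term of rank at most two and norm $O(1/P)$. The vector $Q(v,v)$ is centered, and its cross-covariance with $X$ is as in the first case.

Apply Fact 2 on a $t$-net of the unit sphere of $\mathcal W$, which needs at most $(3/t)^{\dim\mathcal W}$ points. Extend to the sphere by Fact 3, and let $t\to0$ after $\zeta\to0$. Uniformly in $w$,
$$\begin{aligned}|\Gamma(w)|^2&=4\lambda_+\big(a^2|\Pi e_1|^2+1-\gamma\big)+o(1),\\ \beta(w)&=4\lambda_+\big(a^2|K^{-1}j|^2+\operatorname{tr}K^{-1}/P\big)+o(1),\\ e_1\cdot\Gamma(w)&=2\sqrt{\lambda_+}\,a\,|\Pi e_1|^2+o(1).\end{aligned}$$

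Put $T=\frac{1+2s}{1+s}\cdot\frac\gamma{1-\gamma}$, the limit of $j^\top K_1^{-1}j$. The Sherman–Morrison formula and Facts 1 and 2 give
$$|\Pi e_1|^2\to\frac1{1+T},\qquad|K^{-1}j|^2\to\frac T{(1+s)(1-\gamma)^2(1+T)^2},\qquad\frac{\operatorname{tr}K^{-1}}P\to\frac\gamma{(1+s)(1-\gamma)}.$$
Since $(1+T)/T\le1/\gamma$, each of the two terms of $|\Gamma|^2$ is asymptotically at most
$$(1+s)(1-\gamma)^2/\gamma=\lambda_+(\gamma^{-1/2}-1)^2$$
times the corresponding term of $\beta$.

Take $n=e_1$. Given $\nu$, choose $\zeta$ small, then $\Lambda$ large, then $\delta_1$ small. Every vector in the hypothesis of Theorem 2 then satisfies $|(K-\lambda_+I)w|\le\zeta$, and $0<\delta\le\delta_0$. Rescaling to edge one divides $c/b$ by $\lambda_c$, which gives the stated bound. ∎

### D.2 Proof of Theorem 4

Here constants may depend on the model and on $\theta^*$. The flow reaches $m_c$ in finite time, so $\Gamma=\Pi\nabla\lambda=2\sqrt\lambda\,\Pi Qv$ is nonzero on the arc. Extend the arc slightly beyond $m_c$.

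*The limiting map.* For $m$ near the arc, bounded $p$ and small $\varepsilon$, Equation 6 remains valid. Put $\chi=1+\sqrt\lambda\,(v^\top Qv)\,p$. At $\varepsilon=0$ we have $\phi=m+\lambda pv$, and
$$z(\phi)=\tfrac12\lambda^{3/2}p\,(1+\chi),\qquad J(\phi)^\top=\sqrt\lambda\,\chi v+\lambda p\,\Pi Qv.$$
For every $\varepsilon$, the smooth function $\Delta m/\varepsilon$ vanishes to second order at $p=0$. Therefore
$$\chi^+=F_{\lambda^2}(\chi)+O(\varepsilon),\qquad\Delta m=-\tfrac12\varepsilon\lambda^2p^2(1+\chi)\,\Gamma+O(\varepsilon^2p^2),\tag{12}$$
where $F_s(\chi)=\chi(1+s-s\chi^2)$.

*A trapping interval.* Fix $\bar s$ with $\lambda(\theta^*)^2<\bar s<\frac32\sqrt3-1$. On $\chi>0$, the function $F_s$ is concave and has its zero at $\sqrt{1+1/s}$. Its maximum is
$$\frac{2(1+s)}{3\sqrt3}\sqrt{1+1/s},$$
which is at least 1 and increases with $s$ for $s>1/2$. At $s=\bar s$ the maximum is smaller than the zero.

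Choose $\chi_2$ strictly between these two values, and choose $0<\chi_1<\min(1,F_{\bar s}(\chi_2))$. For all $s\in[0.9,\bar s]$ we have $F_s(\chi_1)>\chi_1$ and $F_s(\chi_2)\ge F_{\bar s}(\chi_2)$. By concavity, $F_s$ maps $\mathcal J=[\chi_1,\chi_2]$ into its interior, uniformly in $s$. For small $c_0$ and $\varepsilon$, it follows that $\chi_t\in\mathcal J$ as long as $m_t$ is near the arc. In particular $p_t$ stays bounded.

*Following the flow.* Let $h_t=\frac12\varepsilon\lambda^2p_t^2(1+\chi_t)$, which is comparable to $\varepsilon p_t^2$. Equation 12 reads
$$\Delta m=-h_t\Gamma+O(\varepsilon h_t).$$
This is an Euler scheme with steps $h_t=O(\varepsilon)$. Gronwall's inequality gives $m_t=\mu(\sum_{i<t}h_i)+O(\varepsilon)$ along the extended arc.

Fix a small $\varrho>0$. If $\lambda(m_t)>1+\varrho$ for all $t$, then $\sum h_t<\infty$ and the trajectory converges to an unstable minimum. By Lemma A.2, almost every trajectory instead reaches $\lambda(m_t)=1+\varrho+O(\varepsilon)$.

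*The oscillation is small on arrival.* We claim that the iterates of $F_1(\chi)=\chi(2-\chi^2)$ converge to 1 uniformly on $\mathcal J$. We have $F_1\le1.09$, and $F_1(\chi)\ge1.36\chi$ for $0<\chi\le0.8$. So every orbit enters the invariant interval $[0.8,1.09]$ in a bounded number of steps.

On that interval, put $d=1-\chi^2$ and $\Psi(\chi)=\chi|d|$. Direct calculation gives
$$\Psi(F_1(\chi))=(1-2d^2-d^3)\,\Psi(\chi)\le(1-d^2)\,\Psi(\chi).$$
Since $\Psi$ is comparable to $|d|$ there, the claim follows.

Take $\tau$ and $\delta_0$ as in Appendix B, for base points near $m_c$. Choose $n_0$ so that $F_1^{n_0}(\mathcal J)$ is very close to 1, and then take $\varrho\le\delta_0/2$ small. During the $n_0$ steps after arrival, $\lambda=1+\varrho+O(n_0\varepsilon)$ and $\chi^+=F_1(\chi)+O(\varrho+n_0\varepsilon)$. After these steps we therefore have $E\le\delta_0$. By Lemma A.2, also $E>0$ for almost every $\theta_0$.

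*Landing.* Take the current $m_t$ as the base point in Appendix B, with $\delta=\varrho+O(n_0\varepsilon)$. The state is aligned because $D=1$, and (7) holds for small $\varepsilon$. Since $\beta=8(v^\top Qv)^2>0$, the trajectory converges with undershoot $(1+O(\tau))u$.

As $\varepsilon\to0$ we have $\delta/\ell\to\infty$, so $u/\ell\to1$. The base point is within $O(\varrho)$ of $m_c$, where
$$\frac\ell\varepsilon=\frac{4|\Pi Qv|^2}{16(v^\top Qv)^2}=\frac14\left(\frac{|Qv|^2}{(v^\top Qv)^2}-1\right).$$
Since $\tau$ and $\varrho$ can be arbitrarily small, the formula for the undershoot follows.

Finally, $\lambda(m_t)\ge1-O(\varepsilon)$ at all times. The Euler estimate therefore holds for the whole trajectory, and $\theta_\infty=m_c+O(\varepsilon)$. ∎
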